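# Decentralized Meta-Learning from Independent Initializations: Variance Collapse and a Critical Depth for Wide Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When networked agents initialize deep models independently, averaging shrinks their weights toward zero. Agreement and stationarity can then be reached without anything being learned. We show that the duration of this collapse is governed by the return probabilities $p_i$ of the random walk defined by the combination matrix. For bias-free networks of depth $D\ge3$ with smooth odd activations and Gaussian initialization, diffusion with symmetric weights and step size $\mu$ stays collapsed while $\mu\sum_i p_i^\nu$ is small, up to logarithmic factors. Here $\nu=(D-2)/2$ for ordinary training, and $\nu=D-2$ for model-agnostic meta-learning (MAML) on label-balanced tasks. We prove converses on vertex-transitive graphs for infinitely wide linear networks trained with exact gradients on binary tasks. For these models on $d$-dimensional tori, the learning time at small step sizes is bounded in the number of agents if and only if $D\le2+4/d$ for ordinary training, and if and only if $D\le2+2/d$ for MAML.**

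***Index Terms*—meta-learning, diffusion learning, initialization, deep networks, random walks, Fujita exponent**

## I. INTRODUCTION AND RELATED WORK

Let each of $K$ agents hold a neural network of depth $D\ge3$,

$$f(w;x)=W^{(D)}\sigma\big(W^{(D-1)}\cdots\sigma(W^{(1)}x)\big),\qquad w=(W^{(1)},\dots,W^{(D)}). \tag{1}$$

Write $Q(w;\mathcal X)$ for the average of a loss $\psi(f(w;x),y)$ over a batch $\mathcal X$. Agent $k$ draws tasks from its own distribution and two batches $\mathcal X_{in},\mathcal X_o$ from each task. Together the agents seek a launch model for MAML [2] by minimizing what [1] calls the adjusted objective:

$$\widehat J(w)=\frac1K\sum_{k=1}^K\widehat J_k(w),\qquad \widehat J_k(w)=\mathbb E\,Q\big(w-\alpha\nabla Q(w;\mathcal X_{in});\mathcal X_o\big). \tag{2}$$

The case $\alpha=0$ is ordinary decentralized training.

Kayaalp, Vlaski and Sayed [1] apply diffusion [3] to (2) and call the result Dif-MAML. They prove that the agents agree and reach an approximate stationary point. They also remark, without analysis, that neural networks need batch normalization under diffusion because averaging lowers the variance of the weights.

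This remark concerns a failure that convergence theory does not detect. At $w=0$, both the gradient and the Hessian of (2) vanish. Agents that shrink to the zero model therefore agree on a stationary point while predicting nothing. Sharper stationarity rates [4]–[6] do not exclude this outcome, and results on escaping strict saddles [7] do not apply to it. The question is how long the agents remain there, and whether any topology prevents this time from growing with $K$.

The failure has been observed in practice. Reference [8] reports that averaging independently initialized models performs poorly, and [9] attributes plateaus in gossip learning to vanishing variance. The closest work, [10], computes the shrinkage caused by averaging and measures plateaus that grow polynomially with $K$. Both [9] and [10] propose rescaling the weights. We know of no earlier theorem giving the plateau length when averaging and training act together. The spectral dimension of the graph appears in the convex analysis of [11], where faster mixing helps. Here it hurts.

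Our arguments draw on several other lines of work. Plateaus of a single deep network are studied in [12], and wide deep linear networks in [13]. Our threshold is analogous to the Fujita exponent of the semilinear heat equation [14], and the critical case adapts the classical gain of a logarithm from one Duhamel iteration [15]. Heat equations with cubic nonlinearity and random initial data are studied in [16], [17]. Bounding the sensitivity to such data by the heat kernel is a known device [18]. The expansion of MAML into an inner product of gradients appears in [19].

**Contributions.** We first bound the duration of collapse for any symmetric combination matrix. The bound allows any width, heterogeneous tasks and stochastic gradients, and assumes smooth odd activations. It shows that, at small step sizes, no connected topology with weights bounded below avoids a long collapse from depth six on, or from depth four on for label-balanced MAML. A weaker bound covers ReLU networks. We then determine the learning time of infinitely wide linear networks with exact gradients. For MAML we obtain a two-sided law on every vertex-transitive graph. On tori we find the exact critical depth for both forms of training, including the borderline cases.

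## II. DIFFUSION FROM INDEPENDENT LAUNCH MODELS

Let $\xi$ collect the tasks and data that an agent samples in one iteration. Let $G_k(w;\xi)$ be the gradient of the corresponding sample average of the loss in (2), so that $\mathbb E\,G_k=\nabla\widehat J_k$. Samples are independent across agents and iterations, and independent of the initialization. We speak of *exact gradients* when $G_k=\nabla\widehat J_k$.

**Algorithm 1** Dif-MAML [1] with independent initialization

1. Each agent $k$ draws its own $w_{k,0}$.
2. For $i=0,1,\dots$, each agent adapts and then combines:

$$\phi_{k,i+1}=w_{k,i}-\mu G_k(w_{k,i};\xi_{k,i}),\qquad w_{k,i+1}=\sum_\ell a_{\ell k}\,\phi_{\ell,i+1}. \tag{3}$$

Write $A^i_{k\ell}$ for the entries of the $i$th power of the symmetric matrix $A=[a_{\ell k}]$. Averaging alone would produce $\bar w_{k,i}=\sum_\ell A^i_{k\ell}w_{\ell,0}$. This multiplies the initial variance by at most

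$$p_i\triangleq\max_k\sum_\ell(A^i_{k\ell})^2=\max_kA^{2i}_{kk}. \tag{4}$$

The sequence $p_i$ is non-increasing, with $p_0=1$ and $p_i\ge1/K$.

## III. PERFORMANCE RESULTS

Proofs are given in the appendices. We write $\|w\|$ for the Euclidean norm and $|w|=\max_j\|W^{(j)}\|_{\rm op}$, so that $|w|\le\|w\|$. Throughout, $\mu\in(0,1]$ and $\alpha\in[0,1]$. Unless stated otherwise, the positive constants $c,C,N$ depend only on $D$ and on the constants in Assumptions 1 and 2. They never depend on $K$, $\mu$ or the width.

### A. Assumptions

**Assumption 1 (Independent initialization).** *Each layer has at most $m$ rows and columns. All initial weights of all agents are independent $\mathcal N(0,\gamma^2/m)$ variables, for a fixed $\gamma>0$.*

**Assumption 2 (Smooth odd networks).** *Inputs satisfy $\|x\|\le1$. The activation is odd and smooth, with bounded derivatives of every positive order. The loss $\psi(z,y)$ and each of its derivatives in $z$ are bounded by polynomials in $\|z\|$, uniformly in $y$.*

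This covers tanh and linear networks with logistic loss, cross-entropy, or quadratic loss with bounded labels.

**Assumption 3 (Symmetric combination matrix).** *The matrix $A$ is symmetric and doubly stochastic.*

We call the tasks *balanced* if $\mathbb E[\nabla_z\psi(0,y)\mid x]=0$ at each agent, where the expectation includes the choice of task. Few-shot classification with cross-entropy is balanced when labels are assigned to classes uniformly at random. Define

$$\nu\triangleq\begin{cases}D-2&\text{for balanced tasks},\\(D-2)/2&\text{otherwise},\end{cases}\qquad S_T\triangleq\sum_{i=0}^{T-1}p_i^{\,\nu}. \tag{5}$$

### B. The Adjusted Objective Near the Zero Model

**Lemma 1 (Flatness at the origin).** *Under Assumption 2, $G_k(0;\xi)=0$. Moreover, for $R\ge1$ there is $L=CR^N\ge1$ such that, whenever $|w|,|w'|\le r\le R$,*

$$\begin{aligned}|\widehat J_k(w)-\widehat J_k(0)|&\le Lr^{2\nu+2},\\ \|\nabla\widehat J_k(w)-\nabla\widehat J_k(w')\|&\le Lr^{2\nu}|w-w'|,\\ \|G_k(w;\xi)-G_k(w';\xi)\|&\le Lr^{\nu}|w-w'|.\end{aligned} \tag{6}$$

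With balanced tasks, the leading signal is a product of two gradients. This is why the exponent doubles.

### C. Duration of the Collapse

**Theorem 1 (Collapse on any graph).** *Under Assumptions 1–3, let $T\ge1$, $\delta\in(0,1)$ and $\Lambda=\log(4K(T+1)/\delta)$. If*

$$\mu S_T\le c\,\Lambda^{-N}, \tag{7}$$

*then with probability at least $1-\delta$, for all $k$ and all $i\le T$,*

$$|w_{k,i}|\le C\sqrt{\Lambda p_i},\qquad|\widehat J(w_{k,i})-\widehat J(0)|\le C\Lambda^Np_i^{\nu+1}. \tag{8}$$

*With exact gradients, $\Lambda$ may be replaced by $1+\Lambda/m$.*

Thus the weights keep shrinking at the rate of pure averaging, and the risk approaches that of the zero model. The next standard estimate shows that $p_i$ cannot decay slowly on a connected graph.

**Lemma 2 (Slowest possible decay).** *Under Assumption 3, suppose that the graph is connected and that all edge weights and self-weights are at least $a>0$. Then $p_i\le\max\{2/K,(1+a^2i/2)^{-1/2}\}$.*

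**Corollary 1 (Depths that no topology rescues).** *Assume the setting of Theorem 1 and Lemma 2, with constants now depending also on $a$. Let $D\ge6$, or let $D\ge4$ with balanced tasks. Put $\Lambda_*=\log(4K/(\mu\delta))$. If $\mu\le c\Lambda_*^{-N-1}$, then (8) holds with probability at least $1-\delta$ up to*

$$T=\big\lfloor cK^\nu/(\mu\Lambda_*^N)\big\rfloor.$$

Without oddness and smoothness, a weaker bound survives.

**Proposition 1 (ReLU networks).** *Assume Assumption 1 and the setting of Lemma 2, with constants depending also on $a$. Let $\sigma$ be the ReLU, $\alpha=0$, $D\ge6$, $\|x\|\le1$ and $\|\nabla_z\psi\|\le C$. With $\Lambda$ as in Theorem 1, suppose that*

$$T\le c\Lambda^{-D^2}\min\{\mu^{-(D-1)},\,K^{(D-2)/2}/\mu\}.$$

*Then, with probability at least $1-\delta$, $|w_{k,i}|\le C\Lambda^{D}(\sqrt{p_i}+\mu)$ for all $k$ and all $i\le T$.*

### D. Learning Time of Wide Linear Networks

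We now give a model in which the collapse provably ends.

**Assumption 4 (Wide linear model).** *The permutations preserving $A$ act transitively on the agents. Gradients are exact, $\gamma=1$, the input is $x=1$, and*

$$f(w)=v^{\mathsf T}W^{(D-1)}\cdots W^{(2)}u,\qquad u,v\in\mathbb R^m,\quad W^{(j)}\in\mathbb R^{m\times m}.$$

*A task is a label $y=\pm1$, with loss $\lambda(yf(w))$, where $\lambda(z)=\log(1+e^{-z})$. In the* **ordinary problem**, *$y=1$ and $\alpha=0$. In the* **meta problem**, *the two labels are equally likely and $0<\alpha\le\alpha_0$, for a sufficiently small constant $\alpha_0(D)$.*

The meta problem is balanced. Define the *margin* of $w$ as the smallest value of $yf(w_y)$ over the tasks, where $w_y$ is the model after the inner step on task $y$.

**Lemma 3 (Infinite-width limit).** *Under Assumptions 1, 3 and 4, as $m\to\infty$ the margin of $w_{k,i}$ converges in probability to a constant $h_i$ that does not depend on $k$.*

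The *learning time* is $\tau\triangleq\min\{i:h_i\ge1\}$. At iteration $\tau$, every agent has limiting risk at most $\lambda(1)$, which is less than half the risk of the zero model.

**Theorem 2 (Learning time of Dif-MAML).** *Under Assumptions 1, 3 and 4, the meta problem has $\tau<\infty$ and*

$$c\;\le\;\mu\sum_{i=0}^{\tau-1}p_i^{\,D-2}\;\le\;\frac{16}{3\alpha}. \tag{9}$$

*If instead each agent multiplies $w_{k,i}$ by $\sqrt{p_{i-1}/p_i}$ after combining, then $\tau\le16/(3\alpha\mu)$.*

The sum in (9) is the expected number of even times before $2\tau$ at which $D-2$ independent random walks are all at their starting point. The last statement shows that restoring the variance, in the spirit of [9], removes the dependence on the graph.

**Theorem 3 (Learning time of ordinary diffusion).** *Under Assumptions 1, 3 and 4, consider the ordinary problem with $a_{kk}\ge1/2$. Let $B_T$ be the number of agents within $T$ hops of an agent. Then $\mu S_\tau\ge c$, and $\tau\le T$ whenever*

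$$\mu\,T\,p_T^{(D-2)/2}\ge C\log(2B_T/\mu). \tag{10}$$

## IV. THE CRITICAL DEPTH

Place $K=n^d$ agents on the torus $\mathbb Z_n^d$, $n\ge3$, with self-weight $1/2$ and weight $1/(4d)$ on each neighbor. The case $d=1$ is the ring. Standard random walk estimates [20] give $p_i\asymp(1+i)^{-d/2}+1/K$. In this section, constants may also depend on $d$ and $\alpha$. Let

$$D_c\triangleq2+\frac4d\ \ \text{(ordinary problem)},\qquad D_c\triangleq2+\frac2d\ \ \text{(meta problem)}.$$

**Theorem 4 (Critical depth).** *Under Assumptions 1 and 4 on these tori, the following hold for all $\mu\le c$.*

*(a) If $D<D_c$, then $\tau\asymp\min\{K^\nu/\mu,\ \mu^{-2/(2-d\nu)}\}$.*

*(b) If $D=D_c$, then $\tau\ge c\min\{K^\nu/\mu,\ e^{c/\mu}\}$. For all $K$, $\tau\le e^{C/\mu}$ in the meta problem and $\tau\le e^{C/\mu^3}$ in the ordinary problem.*

*(c) If $D>D_c$, then $\tau\asymp K^\nu/\mu$.*

*For the ordinary problem, the upper bound in (a) carries an extra factor $\log^C(1/\mu)$, and the one in (c) an extra factor $\log(2K/\mu)$. In both problems, $\sup_K\tau<\infty$ if and only if $D\le D_c$.*

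**TABLE I.** Order of $\sup_K\tau$ in Theorem 4, up to logarithms. "Exp." denotes case (b).

| Problem | Depth | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|
| Ordinary | 3 | $\mu^{-4/3}$ | $\mu^{-2}$ | $\mu^{-4}$ | exp. |
| Ordinary | 4 | $\mu^{-2}$ | exp. | $\infty$ | $\infty$ |
| Ordinary | 5 | $\mu^{-4}$ | $\infty$ | $\infty$ | $\infty$ |
| Ordinary | 6 | exp. | $\infty$ | $\infty$ | $\infty$ |
| Meta | 3 | $\mu^{-2}$ | exp. | $\infty$ | $\infty$ |
| Meta | 4 | exp. | $\infty$ | $\infty$ | $\infty$ |

These results reverse the usual ranking of topologies. Under exact averaging, $p_i=1/K$ for $i\ge1$, so depth-three Dif-MAML needs order $K/\mu$ iterations by (9). On a ring it needs at most order $\mu^{-2}$, however large $K$ is.

## V. CONCLUSION AND FUTURE WORK

The variance loss noted in [1] is controlled by a sum of powers of return probabilities. For wide linear networks on tori, it produces an exact critical depth, above which the delay grows polynomially with the number of agents. Balanced meta-learning has a lower critical depth than ordinary training.

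The results concern independent initialization and do not apply to agents that share a seed. The lower bounds cover nonlinear networks of finite width, but the upper bounds are proved only under Assumption 4. Upper bounds at fixed width, networks with biases, the sharp exponent for ReLU networks, and the gap for ordinary training in Theorem 4(b) remain open.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** Equip the parameter space with $|\cdot|$. Say that a smooth map $\Phi$ between normed spaces has *order $j$* if, for every $s\ge0$, its $s$th derivative at points of norm $r$ is bounded by $P_s(r)\,r^{\max(j-s,0)}$. The polynomials $P_s$ must not depend on the width or the data.

By the Leibniz and chain rules, orders add under bounded bilinear products, and positive orders multiply under composition. Since $|\cdot|\le\|\cdot\|$, the gradient of a scalar map of order $j$ has order $j-1$, in either norm.

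The coordinatewise activation has order one, because entrywise products satisfy $\|z\circ z'\|\le\|z\|\|z'\|$. Hence $f$ and $Q-Q(0)$ have order $D$, and $\nabla Q$ has order $D-1$. Write $Q_{in},Q_o$ for the two batch losses. The map $w\mapsto w-\alpha\nabla Q_{in}(w)$ has order one. Therefore $\widehat J_k-\widehat J_k(0)$ has order $D$ and $G_k$ has order $D-1$. This gives (6) for $\nu=(D-2)/2$, and its last line for $\nu=D-2$.

For balanced tasks, write

$$Q_o(w-\alpha\nabla Q_{in})=Q_o(w)-\alpha\int_0^1\big\langle\nabla Q_o(w-\theta\alpha\nabla Q_{in}),\nabla Q_{in}\big\rangle\,d\theta.$$

The integral has order $2D-2$. Also, $\psi(f,y)-\psi(0,y)$ equals $\langle\nabla_z\psi(0,y),f\rangle$ plus a term of order $2D$, and the first term has mean zero. So $\widehat J_k-\widehat J_k(0)$ has order $2D-2=2\nu+2$, which gives the first two lines. ∎

**Lemma 2.** Fix $k$, let $g$ be row $k$ of $A^i$, and put $p=\|g\|^2\le\max_\ell g_\ell$. Suppose $p\ge2/K$. Some entry of $g$ is at most $p/2$, and fewer than $2/p$ entries exceed $p/2$. Hence $g$ drops by at least $p/2$ along a simple path with at most $2/p$ edges. Cauchy–Schwarz gives $\langle g,(I-A)g\rangle\ge ap^3/8$.

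Since $I+A\succeq2aI$, we obtain $\|g\|^2-\|Ag\|^2\ge a^2p^3/4$. Thus $p^{-2}$ grows by at least $a^2/2$ per step until $p<2/K$. ∎

## APPENDIX B: PROOFS OF THE COLLAPSE BOUNDS

We use three standard inequalities.

- *Efron–Stein* [21], applied coordinatewise. For a function $Z$ of independent variables, $\mathbb E\|Z-\mathbb EZ\|^2\le\frac12\sum_\ell\mathbb E\|Z-Z^{(\ell)}\|^2$, where $Z^{(\ell)}$ resamples variable $\ell$.
- *Gaussian concentration* [21]. A $\kappa$-Lipschitz function of independent $\mathcal N(0,\gamma^2/m)$ variables exceeds its mean by $x$ with probability at most $\exp(-mx^2/(2\kappa^2\gamma^2))$.
- *Pinelis* [22]. A Hilbert-space martingale started at zero, with increments bounded by $c_j$, ends with norm at least $x$ with probability at most $2\exp(-x^2/(2\sum c_j^2))$.

We also use the standard bound $\mathbb E|w_{k,0}|^2\le C$ for Gaussian matrices [21].

**Proof of Theorem 1.** Let $\Lambda_0=\log(4K(T+1)/\delta)$. Take $\Lambda=\Lambda_0$, or $\Lambda=1+\Lambda_0/m$ for exact gradients. Set $r_i=C_1\sqrt{\Lambda p_i}$, where $C_1\ge1$ is fixed in Step 3, and take $L$ from Lemma 1 with $R=r_0$. For suitable $c$ and $N$, condition (7) gives

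$$\mu L^2\Lambda\sum_{i<T}r_i^{2\nu}\le\frac1{300}. \tag{11}$$

*Step 1: truncation and symmetry.* Run (3) with $G_k(w;\xi_{k,i})$ replaced by $G_k(\pi_i(w);\xi_{k,i})$, where $\pi_i(w)=w\min\{1,r_i/|w|\}$. The retraction $\pi_i$ is 2-Lipschitz for $|\cdot|$. The truncated gradient therefore has norm at most $Lr_i^{\nu+1}$ and Lipschitz constant $2Lr_i^\nu$. Its mean has Lipschitz constant $2Lr_i^{2\nu}$. Write the truncated iterates as $\bar w_{k,i}+z_{k,i}$.

Let $F_j$ change the signs of layers $j$ and $j+1$. Since $\sigma$ is odd, $F_j$ preserves $f$ and commutes with the truncated recursion. It also preserves the law of the initialization. Hence $\mathbb Ez_{k,i}$ is fixed by every $F_j$, which forces

$$\mathbb Ez_{k,i}=0. \tag{12}$$

*Step 2: sensitivity.* Compare two truncated runs whose initializations and states at time $s$ are given, and which use the same fresh samples afterwards. Denote differences by $\Delta$, and put

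$$e_{k,i}^2=\mathbb E\|\Delta z_{k,i}\|^2+|\Delta\bar w_{k,i}|^2.$$

Then $\mathbb E|\Delta w_{k,i}|^2\le2e_{k,i}^2$. Expanding the square, and taking the conditional mean in the cross term, gives

$$\mathbb E\|\Delta z_{k,i}-\mu\Delta G_k\|^2\le\mathbb E\|\Delta z_{k,i}\|^2+(4\sqrt2\mu L+8\mu^2L^2)\,r_i^{2\nu}e_{k,i}^2.$$

The coefficient in parentheses is at most $14\mu L^2$. Minkowski's inequality for the combination step yields $e_{k,i+1}\le\exp(7\mu L^2r_i^{2\nu})\sum_\ell a_{\ell k}e_{\ell,i}$. By (11),

$$e_{k,i}\le2\sum_\ell A^{i-s}_{k\ell}\,e_{\ell,s},\qquad s\le i\le T. \tag{13}$$

*Step 3: randomness of the initialization.* Fix $k$ and $i$, and let $Z$ be the conditional mean of $z_{k,i}$ given the initialization. By (13), changing the initialization changes $Z$ by at most $2\sum_\ell A^i_{k\ell}|\Delta w_{\ell,0}|$. Efron–Stein and (12) give $\mathbb E\|Z\|^2\le Cp_i$. By Cauchy–Schwarz, $\|Z\|$ is $2\sqrt{p_i}$-Lipschitz in the stacked initial weights.

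Likewise, $|\bar w_{k,i}|$ has mean at most $C\sqrt{p_i}$ and is $\sqrt{p_i}$-Lipschitz. Since $1+\sqrt{\Lambda_0/m}\le2\sqrt\Lambda$, Gaussian concentration provides $C_1=C_1(D,\gamma)$ such that each of $\|Z\|$ and $|\bar w_{k,i}|$ exceeds $r_i/3$ with probability at most $e^{-\Lambda_0}$.

*Step 4: gradient noise.* With exact gradients, $z_{k,i}=Z$. Otherwise, reveal the samples $\xi_{\ell,s}$ one at a time in chronological order. Changing $\xi_{\ell,s}$ changes $\phi_{\ell,s+1}$ by at most $2\mu Lr_s^{\nu+1}$. By (13), the corresponding increment of the Doob martingale of $z_{k,i}$ is at most $4\mu Lr_s^{\nu+1}A^{i-s}_{k\ell}$.

Jensen's inequality for the spectral measure of $A$ at each agent gives $p_s\le p_i^{s/i}$ for $s\le i$. Hence $p_sp_{i-s}\le p_i$, and the squared increment bounds sum to at most

$$16\mu^2L^2\sum_{s<i}r_s^{2\nu+2}p_{i-s}\le\frac{16\,r_i^2}{300\Lambda}.$$

By Pinelis' inequality, $\|z_{k,i}-Z\|>r_i/3$ has probability at most $2e^{-\Lambda_0}$.

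*Step 5: conclusion.* By a union bound, with probability at least $1-\delta$ every truncated iterate up to time $T$ has $|\cdot|$-norm at most $r_i$. On this event the truncation never acts, so the true iterates obey the same bound. Lemma 1 gives the bound on the risk. ∎

**Proof of Corollary 1.** Here $\nu\ge2$, so Lemma 2 gives $S_T\le C\log(T+1)+CT/K^\nu$. For the stated $T$, both $\Lambda$ and $\log(T+1)$ are at most $C\Lambda_*$. Condition (7) follows. ∎

**Proof of Proposition 1.** Backpropagation gives $\|G_k(w;\xi)\|\le C|w|^{D-1}$. As in Step 3, with probability at least $1-\delta$ we have $|\bar w_{k,i}|\le r_i$ for all $k$ and $i\le T$. Then $\zeta_i=\max_k\|w_{k,i}-\bar w_{k,i}\|$ satisfies

$$\zeta_{i+1}\le\zeta_i+C\mu\big(r_i^{D-1}+\zeta_i^{D-1}\big),\qquad\zeta_0=0.$$

Let $\eta=\max\{\mu,K^{-1/2}\}$, so that $\mu T\eta^{D-2}\le c\Lambda^{-D^2}$. Since $D\ge6$, Lemma 2 gives $C\mu\sum_{i<T}r_i^{D-1}\le\zeta/2$, where $\zeta=C'\Lambda^{(D-1)/2}\eta$. For small $c$, we also have $C\mu T\zeta^{D-2}\le1/2$. Induction gives $\zeta_i\le\zeta$ for $i\le T$. Finally, $\eta\le\mu+\sqrt{p_i}$. ∎

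## APPENDIX C: THE INFINITE-WIDTH LIMIT

**Proof of Lemma 3.** A *word* is a finite string of letters $(j,\ell,\pm)$, where $2\le j\le D-1$ and $\ell$ is an agent, followed by one terminal symbol $U_\ell$ or $V_\ell$. Let $\mathcal F$ be the real Hilbert space with the words as an orthonormal basis. Let $\Gamma^\pm_{j\ell}$ prefix the letter $(j,\ell,\pm)$. Consider the initialization

$$u_{\ell,0}=U_\ell,\qquad v_{\ell,0}=V_\ell,\qquad W^{(j)}_{\ell,0}=\Gamma^+_{j\ell}+(\Gamma^-_{j\ell})^{\mathsf T}. \tag{14}$$

We use asymptotic freeness of Gaussian matrices ([23], and [24] for the real case). It states that, for any fixed product $P$ of the initial hidden matrices and their transposes, $m^{-1}\operatorname{tr}P$ converges in probability to $\langle U_\ell,PU_\ell\rangle$ evaluated with the operators (14).

Now let $g,g'$ be any of the initial Gaussian vectors. Given the matrices, $\langle g,Pg'\rangle$ has variance at most $2\|P\|_{\rm op}^2/m$. Its mean is $m^{-1}\operatorname{tr}P$ if $g=g'$, and zero otherwise. All these inner products therefore converge to their values in $\mathcal F$.

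By induction on $i$, the vectors $u_{k,i},v_{k,i}$ are finite combinations of vectors $Pg$. Each hidden matrix is an average of initial matrices plus a finite combination of outer products of such vectors. The coefficients are continuous functions of finitely many inner products. Thus the margins, and all other scalars built in this way, converge to those of the same recursion run in $\mathcal F$ from (14). By transitivity, their laws, and hence their limits, do not depend on $k$. ∎

From now on we work in $\mathcal F$, and inequalities between vectors or operators are entrywise. The useful feature of (14) is that all its entries are non-negative.

**Form of the gradient.** In the ordinary problem, $-\nabla\widehat J=|\lambda'(f)|\nabla f$.

For the meta problem, expand $H(w,\beta)=f(w+\beta\nabla f(w))=\sum_s\beta^sH_s(w)$. Here $H_0=f$, $H_1=\|\nabla f\|^2$, and every $H_s$ has non-negative coefficients. The margin on task $y$ is $yH(w,y\beta_y)$, with $\beta_y=-\alpha\lambda'(yf)$.

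The map $v\mapsto-v$ preserves the objective and the initial law, and it multiplies $H_s$ by $(-1)^{s+1}$. Since the limits are deterministic, $H_s(w_{k,i})=0$ for every even $s$. In particular $f=0$ and $\beta_y=\alpha/2$ at the iterates, where both margins equal

$$h(w)=\sum_{s\text{ odd}}(\alpha/2)^sH_s(w).$$

Differentiating the margin through $\beta_y$ produces $-y\alpha\lambda''(0)\,\partial_\beta H(w,y\alpha/2)\nabla f$. At the iterates, $\partial_\beta H(w,y\alpha/2)$ does not depend on $y$, so this term cancels between the two tasks. The remaining terms give $-\nabla\widehat J=|\lambda'(h)|\nabla h$.

**Positivity.** In both problems, it follows by induction that all iterates and all increments $-\mu\nabla\widehat J$ are non-negative. Before time $\tau$, the factor $|\lambda'|$ is at least $1/4$. Put $\Gamma^{\pm,j}_{k,i}=\sum_\ell A^i_{k\ell}\Gamma^\pm_{j\ell}$. Dropping non-negative terms gives

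$$W^{(j)}_{k,i}\ge\Gamma^{+,j}_{k,i},\qquad(W^{(j)}_{k,i})^{\mathsf T}\ge\Gamma^{-,j}_{k,i},\qquad(\Gamma^{\pm,j}_{k,i})^{\mathsf T}\Gamma^{\pm,j}_{\ell,s}=A^{i+s}_{k\ell}I. \tag{15}$$

In particular, each hidden layer and its transpose multiply the norm of a non-negative vector by at least $\sqrt{p_i}$.

Below, $q=D-2$ and

$$P=W^{(D-1)}\cdots W^{(2)},\qquad b=(W^{(3)})^{\mathsf T}\cdots(W^{(D-1)})^{\mathsf T}v,$$

with $b=v$ when $D=3$.

## APPENDIX D: PROOFS OF THEOREMS 2 AND 3

**Lower bounds.** Suppose $\mu S_T\le c$, and apply Theorem 1 at finite width with exact gradients and $\delta=1/2$. For large $m$, with probability at least $1/2$, we have $|w_{k,i}|\le C\sqrt{p_i}$ for all $k$ and $i\le T$. Summing the gradients with (6) gives $\|w_{k,i}-\bar w_{k,i}\|\le C\mu S_T$.

The margin is then at most $|f(\bar w_{k,i})|+C\mu S_T+C\alpha$. The first term tends to zero in probability, because the last layer of $\bar w_{k,i}$ is independent of the others and has entries of variance at most $1/m$. For small $c$ and $\alpha_0$, we conclude that $h_i<1$ for $i\le T$. Thus $\mu S_\tau>c$.

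**Upper bound in Theorem 2.** The polynomial $H_1$ contains the term $\|\nabla_{W^{(2)}}f\|^2=\|u\|^2\|b\|^2$. Hence, before time $\tau$,

$$h\ge\frac\alpha2\|u\|^2\|b\|^2,\qquad-\nabla_u\widehat J\ge\frac\alpha4\|b\|^2u.$$

The term $\|\nabla_{W^{(D-1)}}f\|^2$ gives the mirror inequality for $v$. Define

$$g_0=1,\qquad g_{i+1}=(1+x_i)g_i,\qquad x_i=\frac{\mu\alpha}4p_i^{q}g_i^2.$$

We claim that $u_{k,i}\ge g_i\sum_\ell A^i_{k\ell}U_\ell$ and $v_{k,i}\ge g_i\sum_\ell A^i_{k\ell}V_\ell$ for $i\le\tau$. Indeed, these bounds and (15) imply $\|b_{k,i}\|^2\ge p_i^qg_i^2$, and likewise for the mirror vector. The adaptation step then multiplies both lower bounds by $1+x_i$, and the combination step advances $A^i$ to $A^{i+1}$.

For $i<\tau$ we have $1>h_i\ge\frac\alpha2p_i^{q+1}g_i^4$. Hence $x_i^2\le\mu^2\alpha p_i^{q-1}/8\le1$. Since $(1+x)^{-2}\le1-3x/4$ on $[0,1]$,

$$g_{i+1}^{-2}\le g_i^{-2}-\tfrac3{16}\mu\alpha p_i^q.$$

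Summing gives $\mu\alpha S_T\le16/3$ for every finite $T\le\tau$. As $S_T\ge TK^{-q}$, the time $\tau$ is finite and (9) holds.

With rescaling, the coefficients $A^i_{k\ell}$ in the lower bounds become $A^i_{k\ell}/\sqrt{p_i}$. The same argument then applies with $p_i$ replaced by one. ∎

**Upper bound in Theorem 3.** We have $\nabla_vf=Pu$ and $\nabla_uf=P^{\mathsf T}v$. For $i\le\tau$, unrolling (3) gives

$$v_{k,i}\ge\frac\mu4\sum_{s<i}\sum_\ell A^{i-s}_{k\ell}P_{\ell,s}u_{\ell,s}. \tag{16}$$

Multiplying by $P_{k,i}^{\mathsf T}$ and applying (15) once per hidden layer yields

$$P_{k,i}^{\mathsf T}v_{k,i}\ge\frac\mu4\sum_{s<i}\sum_\ell A^{i-s}_{k\ell}(A^{i+s}_{k\ell})^q\,u_{\ell,s}. \tag{17}$$

Now let $g_i=\sum_\ell\langle U_\ell,u_{k,i}\rangle$. This quantity is independent of $k$, is non-decreasing, and starts at one. By Jensen's inequality, $\sum_\ell A^{i-s}_{k\ell}(A^{i+s}_{k\ell})^q\ge(A^{2i}_{kk})^q=p_i^q$. Therefore, for $i<\tau$,

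$$g_{i+1}\ge g_i+(\mu/4)^2p_i^q\sum_{s<i}g_s. \tag{18}$$

Next, take the inner product of (17) with $u_{k,i}\ge u_{k,i-1}/2$, and keep only $s=i-1$, $\ell=k$. Cauchy–Schwarz gives $A^{2i-1}_{kk}\ge p_{i-1}/2\ge1/(2B_i)$. It also gives $\|u_{k,i-1}\|^2\ge g_{i-1}^2/B_i$, since only agents within $i$ hops contribute. Because $h_i<1$, we obtain

$$g_{i-1}^2\le2^{D+2}B_i^{D-1}/\mu,\qquad1\le i<\tau. \tag{19}$$

Suppose $\tau>T$, and let $\theta=\mu p_T^{q/2}/4$. Comparing (18) with its constant-coefficient version gives $g_i\ge\frac12[(1+\theta)^i+(1-\theta)^i]$ for $i\le T$. Then (19) implies $\theta T\le C\log(2B_T/\mu)$. This contradicts (10) when the constant there is large enough. ∎

## APPENDIX E: PROOF OF THEOREM 4

In both problems, the three cases correspond to $d\nu<2$, $d\nu=2$ and $d\nu>2$. Respectively,

$$S_T\asymp\frac T{K^\nu}+T^{1-d\nu/2},\qquad S_T\asymp\frac T{K^\nu}+\log(T+1),\qquad S_T\asymp\frac T{K^\nu}+1.$$

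Also $B_T\le\min\{K,(2T+1)^d\}$. Substituting in Theorems 2 and 3 proves every claim except the upper bound in (b) for the ordinary problem, where $dq=4$.

For that case, let $\operatorname{dist}$ denote Euclidean distance on the torus. We use two facts.

- **(F1)** For $s\le i$, each row of $A^s$ has mass at least $3/4$ within distance $2\sqrt i$. This is Chebyshev's inequality.
- **(F2)** For $i\ge C$ and $i/2\le s\le2i$, we have $A^s_{k\ell}\ge ci^{-d/2}$ whenever $\operatorname{dist}(k,\ell)\le9\sqrt i$. This follows from the local limit theorem on $\mathbb Z^d$ [20], since projecting onto the torus only increases probabilities.

*Step 1: the last layer gains a logarithm.* Let $C\le s\le\tau$. Use the mirror image of (17), with $u$ and $v$ exchanged, and the bound $\langle V_\ell,v_{\ell',s'}\rangle\ge A^{s'}_{\ell'\ell}$. This gives

$$\langle V_\ell,P_{k',s}u_{k',s}\rangle\ge\frac\mu4\sum_{s'<s}\sum_{\ell'}A^{s-s'}_{k'\ell'}(A^{s+s'}_{k'\ell'})^qA^{s'}_{\ell'\ell}.$$

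Sum over $k'$ within distance $4\sqrt s$ of $\ell$. Applying (F1) twice and (F2) once, the sum is at least $c\mu s^{1-dq/2}=c\mu/s$. Insert this in (16) for $C\le s\le i/2$ and use (F2) again. For $C\le i\le\tau$,

$$\langle V_\ell,v_{k,i}\rangle\ge c\mu^2i^{-d/2}\log i\qquad\text{if }\operatorname{dist}(k,\ell)\le5\sqrt i. \tag{20}$$

*Step 2: this gain accelerates the first layer.* Let $C\le i<\min\{\tau,n^2\}$, $i/2\le s<i$ and $\operatorname{dist}(k,\ell)\le2\sqrt i$. At least $ci^{d/2}$ agents lie within distance $\sqrt i$ of $k$. For each of them, (20) applies to both $v_{k,i}$ and $v_{\ell,s}$. By (15) and (F2),

$$\langle b_{k,i},b_{\ell,s}\rangle\ge(A^{i+s}_{k\ell})^{q-1}\langle v_{k,i},v_{\ell,s}\rangle\ge c\mu^4i^{-2}\log^2i.$$

Since $\nabla_{W^{(2)}}f=bu^{\mathsf T}$ and $\nabla_uf=(W^{(2)})^{\mathsf T}b$, unrolling the recursion for $W^{(2)}$ gives

$$\nabla_uf(w_{k,i})\ge\frac\mu4\sum_{s<i}\sum_\ell A^{i-s}_{k\ell}\langle b_{k,i},b_{\ell,s}\rangle\,u_{\ell,s}.$$

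By (F1), the sequence $g_i$ of (18) therefore satisfies

$$g_{i+1}-g_i\ge c\mu^6i^{-2}\log^2i\sum_{i/2\le s<i}g_s.$$

Summing over $2j\le i<4j$ and using monotonicity yields

$$g_{4j}\ge c\mu^6(\log j)^2g_j\qquad\text{for }j\ge C,\quad4j\le\min\{\tau,n^2\}. \tag{21}$$

*Step 3: conclusion.* Take $M=\lceil C\mu^{-3}\rceil$ so large that the factor in (21) is at least $4^{2dD}$ for $j\ge4^M$. Put $T=4^{2M}$.

If $n^2\ge T$ and $\tau>T+1$, then $M$ applications of (21) give $g_T\ge T^{dD}$. This contradicts (19), because $B_{T+1}\le(2T+3)^d$ and $T\ge C/\mu$.

If $n^2<T$, Theorem 3 with $p_i\ge1/K$ and $K^{q/2}=n^2$ gives $\tau\le Cn^2\log(2K/\mu)/\mu$.

In both cases, $\tau\le e^{C/\mu^3}$. ∎
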